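# Optimal Rates for the Discretized Ergodic Functional Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya's functional Central Limit Theorem (CLT) describes the fluctuations of the time integrals of an ergodic Markov process. Pagès and Rey discretized its marginal at time one: $n$ steps of a scheme of weak order $q$, averaged with suitable quadrature weights, satisfy a CLT with rate $n^{q/(2q+1)}$. We show that the weak order is not what limits the rate. Suppose that the Poisson equation of the scheme can be solved in powers of the step $\gamma$, with a remainder $O((L_R\gamma)^R)$ at order $R$. Then one trajectory, with explicit steps and with weights equal to plus or minus the steps, attains the rate
$$\mathfrak r_n=\sup_{R\ge1}\Big(\frac n{R^2L_R}\Big)^{R/(2R+1)},$$
and no algorithm using the scheme as a black box does better. When every $L_R$ is finite, the whole functional CLT holds, centered and with Bhattacharya's variance. We also prove a functional version of the theorem of Pagès and Rey, for every $q$ and without quadrature weights. For the Euler scheme of an elliptic jump diffusion, with no confluence assumption, we obtain the rate $n^{1/2-o(1)}$ for smooth data and $\sqrt n/(\log n)^3$ for analytic data. Nonnegative weights cannot beat $n^{1/3}$, even for the Ornstein–Uhlenbeck process.

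## 1 Introduction

This paper determines how fast the invariant distribution $\nu$ of a Feller process $(X_t)_{t\ge0}$ can be computed from one trajectory of a numerical scheme. The benchmark is the theorem of Bhattacharya [1]. If $X$ is stationary and ergodic with generator $A$, and $f$ is in the domain of $A$, then as $T\to\infty$,
$$\Big(T^{-1/2}\int_0^{Tt}Af(X_s)\,ds\Big)_{t\ge0}\Rightarrow(\sigma_fW_t)_{t\ge0},\qquad\sigma_f^2=-2\nu(fAf),$$
where $W$ is a Brownian motion. In a simulation, $X$ is replaced by a chain $(\overline X_n)$ with steps $\gamma_n$, and the time average by
$$\nu_n^\eta=\frac1{H_n}\sum_{k=1}^n\eta_k\delta_{\overline X_{k-1}},\qquad H_n=\sum_{k=1}^n\eta_k. \tag{1}$$
After $n$ steps the chain has covered the time $\Gamma_n=\gamma_1+\dots+\gamma_n$. The problem is to make $\Gamma_n$ as large as possible while keeping the bias below $\Gamma_n^{-1/2}$.

For the Euler scheme of a Brownian diffusion, Lamberton and Pagès [12] proved a CLT with rate $n^{1/3}$. Lévy driven equations were treated by Panloup [20]. Pagès and Rey developed an abstract framework for Feller processes in [18], and in [19, Theorem 3.2] they reached the rate $n^{q/(2q+1)}$ with a scheme of weak order $q$. Their theorem concerns the marginal at $t=1$. It uses steps that are constant on blocks and quadrature weights, whose existence is an assumption when $q\ge4$. To our knowledge this is the best CLT available for a general Feller process. Mean square bounds of the same order are known for plain averages of high order schemes for diffusions [2, 15].

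For Brownian diffusions, one can also combine several trajectories. Richardson–Romberg extrapolation gives the rate $n^{2/5}$ [13]. The weighted multilevel method of Pagès and Panloup [17] gives a CLT with rate $n^{R/(2R+1)}$ for each fixed $R$, and its optimization under confluence leads to a cost $\varepsilon^{-2}\log(1/\varepsilon)$ for an accuracy $\varepsilon$. Other multilevel methods reach $\varepsilon^{-2}$, possibly up to logarithms, under contraction assumptions [4, 8], or through a change of measure when the noise is additive [6]. These near-optimal costs rely on keeping two schemes with different steps close to each other. The abstract framework provides no such coupling.

We stay with a single trajectory and the measures (1), and we prove the following.

1. **The $q$-order CLT is functional and needs no quadrature** (Theorem 3.1). It holds for every $q$, with nonincreasing steps and $\eta=\gamma$.
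2. **Signs remove the barrier $n^{q/(2q+1)}$** (Theorem 3.2, our main result). With $\eta_k=\pm\gamma_k$ the rate is $\mathfrak r_n$, whatever the weak order. It is $n^{1/2-o(1)}$ when all the $L_R$ are finite, and of order $\sqrt n/(\log n)^{1+\kappa/2}$ when $L_R\asymp R^\kappa$. The steps and signs are deterministic and do not depend on a horizon.
3. **This rate is optimal** (Theorem 3.3), for every sequence $(L_R)$ and among all algorithms that only draw from the transition kernels. Negative weights cannot be avoided (Proposition 3.1).
4. **The assumptions hold for the Euler scheme** of elliptic jump diffusions with state dependent noise and intensity, without confluence (Theorem 4.1).

The gain in item 2 comes from an assumption that [19] does not make, namely that the Poisson equation can be solved repeatedly. Item 3 shows that some assumption beyond the weak order is necessary. The lower bound does not apply to methods that use couplings, and some of those cited above are faster than ours under their own hypotheses.

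Several of our tools are borrowed. Expansions of the stationary bias go back to Talay and Tubaro [22]; see [3, 15] for their derivation from Poisson equations. Sampling at Chebyshev points in proportion to the Lagrange coefficients is the extrapolation design of Hoel and Levine [10]. Extrapolation of growing order at Chebyshev points is used in quantum simulation [14, 21], with Gevrey bounds in [16]. The lower bound uses Le Cam's two point method, as [11] does for finite differences.

Section 2 sets up the framework and proves a martingale approximation. Section 3 contains the abstract CLTs and the lower bounds. Section 4 is devoted to the Euler scheme.

## 2 Convergence of weighted sums - A general approach

### 2.1 Presentation of the abstract framework

**Notations.** The state space $E$ is locally compact, separable and metric, and $\mathcal C_K(E)$ is the space of continuous functions with compact support. We fix a continuous function $w:E\to[1,\infty)$ and put $\|u\|=\sup_E|u|/w$. For processes indexed by $t\ge0$, the symbol $\Rightarrow$ means convergence in law in the Skorokhod space as $T\to\infty$. The constant $C$ may change from line to line.

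**Construction of the random measures.** Let $(Q_\gamma)_{0<\gamma\le\bar\gamma}$, with $\bar\gamma\le1$, be Markov kernels on $E$, and let $\widetilde A_\gamma=(Q_\gamma-I)/\gamma$. The steps $\gamma_n\in(0,\bar\gamma]$ are deterministic and satisfy
$$\Gamma_n\to\infty,\qquad\sum_{k\le n}\gamma_k^2=o(\Gamma_n). \tag{2}$$
They need not be monotone. The chain moves from $\overline X_{k-1}$ to $\overline X_k$ according to $Q_{\gamma_k}$. The weights in (1) are real numbers. We write $N(t)=\max\{n:\Gamma_n\le t\}$.

If $\zeta$ is bounded and $\zeta(0+)=0$, then
$$\sum_{k\le n}\gamma_k\zeta(\gamma_k)=o(\Gamma_n). \tag{3}$$
Indeed, the steps larger than $\delta$ have total length at most $\delta^{-1}\sum_{k\le n}\gamma_k^2$.

**Assumptions on the random measures.** We use a recursive control and a law of large numbers.

- $\mathcal{RC}$: there are a Borel function $V\ge w^4$ and $\alpha,\beta>0$ such that $\mathbb EV(\overline X_0)<\infty$ and $\widetilde A_\gamma V\le\beta-\alpha w^4$ for all $\gamma\le\bar\gamma$.
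- $\mathcal{LN}$: for every $\chi\in\mathcal C_K(E)$, $\nu_n^\gamma(\chi)\to\nu(\chi)$ in probability.

Weak mean reversion is allowed, since $w^4$ may be $o(V)$. Conditions for $\mathcal{LN}$ are given in [18], and Corollary 2.1 gives another one.

### 2.2 Preliminary results

**Lemma 2.1.** *Assume $\mathcal{RC}$ and let $w_n^*=\max_{k\le n}w(\overline X_k)$. Then*
$$\sum_{k\le n}\gamma_k\mathbb Ew^4(\overline X_{k-1})\le C(1+\Gamma_n),\qquad\mathbb E(w_n^*)^2\le C(1+\Gamma_n)^{1/2}.$$

*Proof.* Summing the expectations in $\mathcal{RC}$ gives the first bound. The sequence $V(\overline X_k)+\beta(\Gamma_n-\Gamma_k)$, $k\le n$, is a nonnegative supermartingale. Hence $\mathbb P((w_n^*)^2>r)\le(\mathbb EV(\overline X_0)+\beta\Gamma_n)/r^2$, and we integrate in $r$. ∎

By the Cauchy–Schwarz inequality and (2), it follows that
$$\sum_{k\le n}\gamma_k^2\,\mathbb Ew^2(\overline X_{k-1})=o(\Gamma_n). \tag{4}$$

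**Lemma 2.2.** *Assume $\mathcal{RC}$ and $\mathcal{LN}$. Let $\varphi$ be continuous and let $\varphi_k$ be Borel functions such that, for every compact set $\mathcal K$,*
$$|\varphi|+|\varphi_k|\le Cw^2,\qquad\sum_{k\le n}\gamma_k\sup_{\mathcal K}|\varphi_k-\varphi|=o(\Gamma_n), \tag{5}$$
*with $C$ independent of $k$. Then*
$$\mathbb E\max_{j\le n}\Big|\sum_{k\le j}\gamma_k\big(\varphi_k(\overline X_{k-1})-\nu(\varphi)\big)\Big|=o(\Gamma_n).$$

*Proof.* Let $\chi\in\mathcal C_K(E)$ with $0\le\chi\le1$. We have $\nu(\chi w^4)=\lim\mathbb E\nu_n^\gamma(\chi w^4)\le C$, so $\nu(w^4)<\infty$. Write
$$\varphi_k=\chi\varphi+\chi(\varphi_k-\varphi)+(1-\chi)\varphi_k.$$
The sums $Y_j=\sum_{k\le j}\gamma_k(\chi\varphi(\overline X_{k-1})-\nu(\chi\varphi))$ satisfy $\mathbb E|Y_j|=o(\Gamma_j)$ and $|Y_j-Y_i|\le C|\Gamma_j-\Gamma_i|$. Evaluating them on a time grid of mesh $\delta\Gamma_n$, with $\delta$ arbitrary, gives $\mathbb E\max_{j\le n}|Y_j|=o(\Gamma_n)$. The second term is negligible by (5). Finally,
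$$\limsup_n\mathbb E\nu_n^\gamma((1-\chi)w^2)+\nu((1-\chi)w^2)\le C\nu(1-\chi)^{1/2},$$
and the right-hand side can be made arbitrarily small. ∎

The next proposition identifies the variance and yields the CLT from bounds on the size of the functions alone. It replaces the growth control and Lindeberg assumptions of [19].

**Proposition 2.1.** *Assume $\mathcal{RC}$. Let $u_k$ be Borel functions and $g_k=\widetilde A_{\gamma_k}u_k$, with $\|u_k\|+\|g_k\|\le K$. Put*
$$Z_n=\sum_{k\le n}\gamma_kg_k(\overline X_{k-1}),\qquad\Delta_n=\sum_{k<n}\|u_{k+1}-u_k\|.$$

**A.** *If $\Delta_n\le K(1+\Gamma_n)^{1/4}$ for all $n$, then $\mathbb E\max_{j\le n}Z_j^2\le C(1+\Gamma_n)$, where $C$ depends only on $K,\alpha,\beta$ and $\mathbb EV(\overline X_0)$.*

**B.** *Assume that $\mathcal{LN}$ holds, that $\Delta_n=o(\Gamma_n^{1/4})$, and that $\varphi_k=u_kg_k$ satisfies (5) for a continuous $\varphi$. Then $\sigma^2:=-2\nu(\varphi)\ge0$ and $T^{-1/2}Z_{N(Tt)}\Rightarrow\sigma W_t$.*

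*Proof.* Let $\xi_k=u_k(\overline X_k)-Q_{\gamma_k}u_k(\overline X_{k-1})$ and $M_n=\sum_{k\le n}\xi_k$. This is a square integrable martingale, and
$$Z_n+M_n=\sum_{k\le n}\big(u_k(\overline X_k)-u_k(\overline X_{k-1})\big).$$
Summation by parts gives
$$\max_{j\le n}|Z_j+M_j|\le(2K+\Delta_n)w_n^*. \tag{6}$$
Since $Q_{\gamma_k}u_k=u_k+\gamma_kg_k$, we have the identity
$$\xi_k^2=\big(u_k^2(\overline X_k)-u_k^2(\overline X_{k-1})\big)-\big(2\gamma_ku_kg_k+\gamma_k^2g_k^2\big)(\overline X_{k-1})-2Q_{\gamma_k}u_k(\overline X_{k-1})\,\xi_k. \tag{7}$$
Summed over $k\le n$, the first term is at most $(K^2+2K\Delta_n)(w_n^*)^2$ in absolute value, and the last term is centered. Lemma 2.1 therefore gives $\mathbb EM_n^2\le C(1+\Gamma_n)$. Point A follows from Doob's inequality and (6).

For point B, we estimate the sums in (7) in $L^1$. The first is $o(\Gamma_n)$ by Lemma 2.1, and the sum of the $\gamma_k^2g_k^2$ is $o(\Gamma_n)$ by (4). Since $|Q_{\gamma_k}u_k|\le Kw$, the Burkholder–Davis–Gundy inequality bounds the last sum by
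$$C\,\mathbb E\Big[w_n^*\Big(\sum_{k\le n}\xi_k^2\Big)^{1/2}\Big]\le C(1+\Gamma_n)^{3/4}.$$
Lemma 2.2 now shows that $\Gamma_n^{-1}\sum_{k\le n}\xi_k^2\to\sigma^2$ in $L^1$. Moreover $\mathbb E\max_{k\le n}|\xi_k|\le2K\mathbb Ew_n^*=o(\Gamma_n^{1/2})$.

Thus the martingales $T^{-1/2}M_{N(Tt)}$ have quadratic variation tending to $\sigma^2t$ in probability, and their largest jump on a bounded interval tends to $0$ in $L^1$. By the martingale functional CLT [5, Theorem 7.1.4], they converge to $\sigma W$. The right-hand side of (6) is $o(\Gamma_n^{1/2})$ in $L^2$, which completes the proof. ∎

**Corollary 2.1.** *Assume $\mathcal{RC}$. Suppose that, for each $\chi$ in a uniformly dense subset of $\mathcal C_K(E)$, there is $u$ with $\|u\|<\infty$ and $\sup_\gamma\gamma^{-1}\|\widetilde A_\gamma u-\chi+\nu(\chi)\|<\infty$. Then $\mathcal{LN}$ holds.*

*Proof.* Apply point A with $u_k=u$, and use (4). ∎

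## 3 Rate of convergence - A general approach

### 3.1 Assumptions on the scheme

**Weak approximation assumption.** We say that $\mathcal W_q(f)$ holds if $f,Af,\dots,A^qf$ are continuous with finite norm and if, for $0\le j<q$, the functions
$$e_{j,\gamma}=\gamma^{-(q-j+1)}\Big(Q_\gamma A^jf-\sum_{i=0}^{q-j}\frac{\gamma^i}{i!}A^{i+j}f\Big)$$
are bounded in norm and converge locally uniformly, as $\gamma\to0$, to continuous functions $e_j$. Here $A$ may be the extended generator. Expansions of this type are those checked in the applications of [19].

Let $B_j$ be the Bernoulli numbers, defined by $z/(e^z-1)=\sum_jB_jz^j/j!$. We set
$$\mathfrak M_qf=-\sum_{j<q}\frac{B_j}{j!}e_j.$$

**Expansion of the Poisson equation.** Let $L=(L_R)_{R\ge1}$ be a nondecreasing sequence in $[1/\bar\gamma,+\infty]$ with $L_1<\infty$, and let $h$ be continuous. We say that $\mathcal E(h,L)$ holds if there are a constant $K\ge\|h\|$, Borel functions $f_j$ and real numbers $m_j$ with the following properties. The function $f:=f_0$ is continuous, $m_0=\nu(h)$, and whenever $L_R<\infty$ and $\gamma\le\bar\gamma$,
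$$\|f_{R-1}\|+|m_{R-1}|\le KL_R^{R-1},\qquad\Big\|\widetilde A_\gamma\sum_{j<R}\gamma^jf_j-h+\sum_{j<R}m_j\gamma^j\Big\|\le K(L_R\gamma)^R. \tag{8}$$

The case $R=1$ says that $f$ solves the Poisson equation, and we write $Af=h-\nu(h)$. The $m_j$, $j\ge1$, are the coefficients of the bias. They need not vanish, and neither they nor the $f_j$ are used by the algorithm.

The rate associated with $L$ is
$$\mathfrak r_n=\sup_{R\ge1}\Big(\frac n{R^2L_R}\Big)^{R/(2R+1)}.$$
Its order is as follows; in the last line the supremum is reached for $R\asymp\log n$.

| Sequence $L$ | Order of $\mathfrak r_n$ |
|---|---|
| $L_R<\infty$ exactly for $R\le R_*$ | $n^{R_*/(2R_*+1)}$ |
| $L_R<\infty$ for all $R$ | $n^{1/2-o(1)}$ |
| $L_R\asymp R^\kappa$, $\kappa\ge0$ | $\sqrt n/(\log n)^{1+\kappa/2}$ |

### 3.2 Convergence rate results

#### 3.2.1 The $q$-order functional CLT

**Theorem 3.1.** *Let $q\ge1$ and let the steps be nonincreasing. Assume $\mathcal{RC}$, $\mathcal{LN}$ and $\mathcal W_q(f)$. Put $S_n=\Gamma_n\nu_n^\gamma(Af)$ and $G_n=\sum_{k\le n}\gamma_k^{q+1}$.*

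**A.** *If $G_n/\sqrt{\Gamma_n}\to\ell\in[0,\infty)$, then $T^{-1/2}S_{N(Tt)}\Rightarrow\sigma_fW_t+\ell\,\nu(\mathfrak M_qf)\sqrt t$.*

**B.** *If $G_n/\sqrt{\Gamma_n}\to\infty$, then $S_n/G_n\to\nu(\mathfrak M_qf)$ in probability.*

*Proof.* Let $f^\gamma=\sum_{j<q}\frac{B_j}{j!}\gamma^jA^jf$. By the definition of the Bernoulli numbers, $\sum_{i\ge1,\,i+j=l}\frac{B_j}{i!\,j!}$ equals $1$ if $l=1$ and $0$ otherwise. Consequently,
$$\widetilde A_\gamma f^\gamma=Af-\gamma^qr_\gamma,\qquad r_\gamma=-\sum_{j<q}\frac{B_j}{j!}e_{j,\gamma}. \tag{9}$$
Apply Proposition 2.1 to $u_k=f^{\gamma_k}$. The steps decrease to $0$, so $\Delta_n$ is bounded and $u_kg_k\to fAf$ locally uniformly. Hence $T^{-1/2}Z_{N(Tt)}\Rightarrow\sigma_fW_t$.

Let $Y_j=\sum_{k\le j}\gamma_k(r_{\gamma_k}(\overline X_{k-1})-\nu(\mathfrak M_qf))$ and $Y_j^*=\max_{i\le j}|Y_i|$. By (9),
$$S_j-Z_j-G_j\nu(\mathfrak M_qf)=\sum_{k\le j}\gamma_k^q(Y_k-Y_{k-1}).$$
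By Abel summation, the largest absolute value of this expression over $j\le n$ is at most
$$\gamma_n^qY_n^*+\sum_{k<n}(\gamma_k^q-\gamma_{k+1}^q)Y_k^*.$$
For every $\delta>0$, Lemma 2.2 gives $\mathbb EY_k^*\le\delta\Gamma_k+C_\delta$. The last display therefore has expectation at most $\delta G_n+C_\delta$. This proves point B. Point A follows because $T^{-1/2}G_{N(Tt)}\to\ell\sqrt t$ locally uniformly. ∎

**Remark 3.1.** The steps $\gamma_n=\gamma_1n^{-1/(2q+1)}$ give the rate $n^{q/(2q+1)}$. For $q=2$, the operator $\mathfrak M_2f=-e_0+e_1/2$ is the one obtained in [19] with trapezoidal weights, so these weights change neither the rate nor the limit.

In point A, the limit of $(S_n-2S_{N(\Gamma_n/4)})/\sqrt{\Gamma_n}$ is centered for every $\ell$. Reversing the sign of the weights on the first quarter of the time interval thus removes the leading bias. We now carry this out at all orders and without a fixed horizon.

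#### 3.2.2 The functional CLT with signed weights

Fix $\vartheta\in(0,1]$. For $R\ge1$ and $0\le j\le R$, let
$$x_j=\frac{\cosh(\vartheta/R)-\cos(j\pi/R)}{\cosh(\vartheta/R)+1},\qquad p_j=\frac{\delta_j/x_j}{\sum_{l=0}^R\delta_l/x_l},$$
where $\delta_0=\delta_R=1/2$ and $\delta_j=1$ otherwise. The following lemma is classical in substance (see [10]).

**Lemma 3.1.** *We have $\vartheta^2/(5R^2)\le x_j\le1$ and $\sum_jp_jx_j\le1/(2R)$. For every polynomial $P$ of degree at most $R$,*
$$\sum_{j=0}^R(-1)^jp_jP(x_j)=\frac{P(0)}{\cosh\vartheta}. \tag{10}$$

*Proof.* The $x_j$ increase from $x_0=\tanh^2(\vartheta/2R)$ to $1$, and $0.9u\le\tanh u\le u$ on $[0,1/2]$. Also $\sum_jp_jx_j=R/\sum_l(\delta_l/x_l)\le2Rx_0$. This gives the first two claims.

Lagrange's formula reads $P(0)=\sum_jc_jP(x_j)$, with $c_j=\prod_{l\ne j}x_l/(x_l-x_j)$. Let $\mathsf T_R$ be the Chebyshev polynomial. The points $\cos(j\pi/R)$ are the zeros of $(1-y^2)\mathsf T_R'(y)$. The derivative of this polynomial is $-y\mathsf T_R'-R^2\mathsf T_R$, which has modulus $R^2/\delta_j$ at the $j$-th zero. Hence $c_j=c(-1)^jp_j$ for a constant $c$.

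Finally, take $P(x)=\mathsf T_R(y-(y+1)x)$ with $y=\cosh(\vartheta/R)$. Then $P(x_j)=(-1)^j$ and $P(0)=\cosh\vartheta$, so $c=\cosh\vartheta$. ∎

**The steps and the weights.** For $i\ge1$, let $t_i=i^5$ and $\tau_i=t_i-t_{i-1}$, with $t_0=0$. Let $R_i$ be the smallest minimizer of $R\mapsto R^2L_Rt_i^{1/(2R)}$, and put
$$\hat\gamma_i=\frac{t_i^{-1/(2R_i)}}{2L_{R_i}}.$$
The trajectory is a succession of blocks. Block $i$ uses the numbers $x_j,p_j$ of order $R_i$ and consists of $R_i+1$ runs:

> Run $j\in\{0,\dots,R_i\}$ makes $\lceil\tau_ip_j/(\hat\gamma_ix_j)\rceil$ steps of size $\gamma_k=\hat\gamma_ix_j$, with weights $\eta_k=s_k\gamma_k$, where $s_k=(-1)^j$.

Let $n_i$ be the number of steps in the first $i$ blocks, with $n_0=0$. Let $\underline n$ be the largest $n_i\le n$. After $n$ steps we report $\nu_{\underline n}^\eta$, that is, we leave out the block in progress.

**Theorem 3.2.** *Take these steps and weights, and assume $\mathcal{RC}$ and $\mathcal E(h,L)$.*

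**A.** *Condition (2) holds, $\Gamma_{\underline n}\sim\Gamma_n$ and $H_{\underline n}\sim\Gamma_n/\cosh\vartheta$. For $n\ge n_1$,*
$$\sqrt{\Gamma_{\underline n}}\ge\frac\vartheta{20}\,\mathfrak r_n.$$

**B.** *We have $\nu_{\underline n}^\eta(h)\to\nu(h)$ almost surely. There is an absolute constant $i_0$ such that, for $n\ge n_{i_0}$,*
$$\big(\mathbb E|\nu_{\underline n}^\eta(h)-\nu(h)|^2\big)^{1/2}\le\frac C{\vartheta\,\mathfrak r_n},$$
*where $C$ depends only on $K,\alpha,\beta$ and $\mathbb EV(\overline X_0)$.*

**C.** *If moreover $\mathcal{LN}$ holds and every $L_R$ is finite, then*
$$\frac1{\sqrt T}\sum_{k=1}^{\underline{N(Tt)}}\eta_k\big(h(\overline X_{k-1})-\nu(h)\big)\Rightarrow\sigma_fW_t.$$
*In particular, $\sqrt{\Gamma_n}\,(\nu_{\underline n}^\eta(h)-\nu(h))$ converges in law to $\mathcal N(0,\sigma_f^2\cosh^2\vartheta)$.*

*Proof.* **Step 1. The time grid.** The function $R^2t^{1/(2R)}$ increases for $R\ge\frac14\log t$, so $R_i\le1+\frac14\log t_i$. The number $J_i$ of runs in the first $i$ blocks is therefore at most $Ci\log(i+1)$, with an absolute constant.

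Run $j$ of block $i$ lasts between $\tau_ip_j$ and $\tau_ip_j+1$. By (10) with $P=1$,
$$t_i\le\Gamma_{n_i}\le t_i+J_i,\qquad|H_{n_i}-t_i/\cosh\vartheta|\le J_i. \tag{11}$$
By Lemma 3.1, the sum of the $\gamma_k^2$ over block $i$ is at most $\tau_i\hat\gamma_i/R_i+R_i+1$. Also $\hat\gamma_i/R_i\le\sup_RR^{-1}t_i^{-1/(2R)}\to0$. As $t_{i+1}/t_i\to1$, we obtain (2) and the two equivalences in point A.

Let $\Phi_i=\min_RR^2L_Rt_i^{1/(2R)}$, which is nondecreasing in $i$. The number of steps in block $i$ is at most
$$R_i+1+\frac{5R_i^2\tau_i}{\vartheta^2\hat\gamma_i}\le12\vartheta^{-2}\tau_i\Phi_i.$$
If $n_i\le n<n_{i+1}$, it follows that $n\le12\vartheta^{-2}R^2L_Rt_{i+1}^{(2R+1)/(2R)}$ for every $R$. Hence $\mathfrak r_n^2\le12\vartheta^{-2}t_{i+1}\le384\,\vartheta^{-2}t_i$ for $i\ge1$. This proves point A.

**Step 2. Decomposition.** For $k$ in block $i$, set
$$u_k=s_k\sum_{j<R_i}\gamma_k^jf_j,\qquad g_k=\widetilde A_{\gamma_k}u_k,\qquad P_i(\gamma)=\sum_{1\le j<R_i}m_j\gamma^j.$$
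By (8) and the choice of $\hat\gamma_i$,
$$s_k(h-\nu(h))=g_k+s_kP_i(\gamma_k)+\varrho_k,\qquad\|\varrho_k\|\le K2^{-R_i}t_i^{-1/2}. \tag{12}$$
For $j<R_i$ we have $L_{j+1}\gamma_k\le1/2$, so
$$\|u_k-s_kf\|+|P_i(\gamma_k)|\le K\zeta(\gamma_k),\qquad\zeta(\gamma)=\sum_{j\ge1,\ L_{j+1}<\infty}\min(L_{j+1}\gamma,\tfrac12)^j. \tag{13}$$
Note that $\zeta\le1$, and that $\zeta(0+)=0$ by dominated convergence. In particular $\|u_k\|\le2K$ and $\|g_k\|\le4K$.

The function $u_k$ does not change during a run, so $\Delta_{n_i}\le4KJ_i=o(t_i^{1/4})$. Point A of Proposition 2.1 therefore applies, with $K$ multiplied by an absolute constant.

**Step 3. The bias.** Since $P_i(0)=0$, formula (10) gives $\sum_j(-1)^j\tau_ip_jP_i(\hat\gamma_ix_j)=0$. Only the rounding of the run lengths remains, and the sum of the $\eta_kP_i(\gamma_k)$ over block $i$ is at most $K(R_i+1)$ in absolute value.

Let $S_n=\sum_{k\le n}\eta_k(h(\overline X_{k-1})-\nu(h))$. From (12) we get
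$$\max_{l\le i}|S_{n_l}-Z_{n_l}|\le KJ_i+\Xi_i,\qquad\Xi_i=\sum_{k\le n_i}\gamma_k|\varrho_k(\overline X_{k-1})|. \tag{14}$$
By Lemma 2.1 and the Cauchy–Schwarz inequality, $\sum_{k\le n_i}\gamma_kw(\overline X_{k-1})$ has $L^2$ norm at most $Ct_i$. Grouping the blocks $l$ with $2^a\le l<2^{a+1}$, we find
$$(\mathbb E\,\Xi_i^2)^{1/2}\le C\sum_{a:\,2^a\le i}2^{5a/2}\sup_{l\ge2^a}2^{-R_l}. \tag{15}$$
This is at most $C\sqrt{t_i}$, and it is $o(\sqrt{t_i})$ if $R_l\to\infty$.

**Step 4. Conclusion.** Proposition 2.1, (14) and (15) give $\mathbb E\max_{l\le i}S_{n_l}^2\le Ct_i$. By (11), $H_{n_i}\ge t_i/2$ beyond an absolute $i_0$. Together with $\mathfrak r_n^2\le384\,\vartheta^{-2}t_i$, this gives the $L^2$ bound of point B. The Borel–Cantelli lemma along $i=2^a$ gives the almost sure convergence.

Suppose now that every $L_R$ is finite. For each fixed $R$, the quantity minimized by $R_i$ is smaller at $R+1$ than at $R$ once $i$ is large. Hence $R_i\to\infty$, and the right-hand side of (14) is $o(\sqrt{t_i})$ in $L^2$.

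Since $s_k^2=1$, (12) and (13) give, for $k$ in block $i$,
$$|u_kg_k-f\,(h-\nu(h))|\le C\big(\zeta(\gamma_k)+t_i^{-1/2}\big)w^2.$$
By (3), condition (5) holds with $\varphi=fAf$. Point B of Proposition 2.1 yields $T^{-1/2}Z_{N(Tt)}\Rightarrow\sigma_fW_t$. The limit is continuous and $T^{-1}\Gamma_{\underline{N(Tt)}}\to t$ locally uniformly, so we may replace $N(Tt)$ by $\underline{N(Tt)}$. Point C follows from (14). ∎

**Remark 3.2.** If some $L_R$ is infinite, multiply $\hat\gamma_i$ by $\epsilon_i\in(0,1]$, where $\epsilon_i\downarrow0$ as slowly as desired. The bound on $\varrho_k$ gains a factor $\epsilon_i$, so point C holds by the same proof. The lower bound in point A only loses a factor $\sqrt{\epsilon_{i+1}}$.

### 3.3 Optimality - The Ornstein–Uhlenbeck process

A *black box algorithm with $n$ calls* chooses a pair $(x,\gamma)$ and receives a fresh draw from $Q_\gamma(x,\cdot)$, $n$ times, and then outputs a number $\hat m$. Its choices may be random and may depend on the previous draws. Every weighted empirical measure is such an algorithm.

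**Theorem 3.3.** *Let $E=\mathbb R$, $\bar\gamma=1$, $w(x)=\sqrt{1+x^2}$ and $h(x)=x$. For every $q\ge1$ there is $c_q>0$ with the following property. For every $L$ and every $n\ge L_1$, there are two Ornstein–Uhlenbeck processes, with invariant distributions $\nu^\pm$ and schemes $Q^\pm$ of weak order $q$, such that:*

1. *$\mathcal{RC}$ and $\mathcal E(h,L)$ hold with absolute constants $\alpha,\beta,K$;*
2. *every black box algorithm with $n$ calls satisfies*
$$\max_\pm\ \mathbb P^\pm\big(|\hat m-\nu^\pm(h)|\ge c_q/\mathfrak r_n\big)\ge\tfrac14.$$

*Proof.* **Step 1. The bias function.** Choose a polynomial $\mathsf k$ with $\int_0^1\mathsf k=1$ and $\int_0^1u^{2j}\mathsf k(u)\,du=0$ for $1\le j<q$. Let $\psi(t)=\int_0^1\cos(tu)\mathsf k(u)\,du$. An integration by parts shows that there is $C_q$ with $\int_0^1|\mathsf k|\le C_q$ and $|t\psi(t)|\le C_q$ for all $t$. Put
$$\varepsilon=1/\mathfrak r_n\le1,\qquad M^2=n\varepsilon^2/2,\qquad\mu(\gamma)=\frac\varepsilon{2C_q}\psi(M\sqrt\gamma).$$
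The definition of $\mathfrak r_n$ gives $n\varepsilon^2\le R^2L_R\varepsilon^{-1/R}$ for every $R$. As $(2R)!\ge(2R/e)^{2R}\ge(R^2/2)^R$, we get $\varepsilon M^{2R}/(2R)!\le L_R^R$.

Let $m_j$ be the Taylor coefficients of $\mu$ at $0$. Taylor's formula for the cosine yields, for $R\ge1$,
$$|\mu|\le\tfrac12,\qquad|m_R|\le\tfrac12L_R^R,\qquad\Big|\mu(\gamma)-\sum_{j<R}m_j\gamma^j\Big|\le\tfrac12(L_R\gamma)^R. \tag{16}$$
Furthermore $m_1=\dots=m_{q-1}=0$, and
$$\gamma\mu(\gamma)^2\le\frac{\varepsilon^2}{4M^2}=\frac1{2n}. \tag{17}$$

**Step 2. The models.** Let $dX_t=(\pm\mu(0)-X_t)\,dt+\sqrt2\,dW_t$, so that $\nu^\pm(h)=\pm\varepsilon/(2C_q)$. Define
$$Q_\gamma^\pm(x,\cdot)=\mathcal N\big(e^{-\gamma}x\pm(1-e^{-\gamma})\mu(\gamma),\ 1-e^{-2\gamma}\big).$$
This is the exact transition translated by $O(\gamma^{q+1})$, so the scheme has weak order $q$.

It is also the exact transition of an Ornstein–Uhlenbeck process with mean in $[-\frac12,\frac12]$. The generator of such a process maps $V=w^4$ to a function at most $\beta-V$, with an absolute $\beta$. This gives $\mathcal{RC}$ with $\alpha=1/2$.

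Write $\gamma/(1-e^{-\gamma})=\sum_jb_j\gamma^j$, where $|b_j|\le1$ and $\sum_j|b_j|\le2$. With $f_j=-b_jh$,
$$\widetilde A_\gamma^\pm\sum_{j<R}\gamma^jf_j=(1-\delta)(h\mp\mu(\gamma)),\qquad|\delta|\le2\gamma^R.$$
By (16), $\mathcal E(h,L)$ holds with the coefficients $\pm m_j$ and $K=4$.

**Step 3. Testing.** The relative entropy between $Q_\gamma^+(x,\cdot)$ and $Q_\gamma^-(x,\cdot)$ equals $2\mu(\gamma)^2\tanh(\gamma/2)$. By (17), it is at most $1/(2n)$ for every $(x,\gamma)$. By the chain rule, the laws of the whole history of the algorithm have relative entropy at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

The events $\{|\hat m\mp\mu(0)|<\mu(0)\}$ are disjoint, so the two error probabilities add up to at least $1/2$. We take $c_q=1/(2C_q)$. ∎

**Remark 3.3.** Theorems 3.2 and 3.3 identify $1/\mathfrak r_n$ as the minimax error, up to constants. By (9), weak order $q$ implies $\mathcal E(Af,L)$ with $L_R$ finite for $R\le q$. The rate of [19] is therefore optimal when nothing more is known. At the other extreme, the minimax error is of order $(\log n)/\sqrt n$ when $L$ is bounded.

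The next result shows that the signs are needed, even for the Euler scheme of a fixed process.

**Proposition 3.1.** *Let $\overline X_k=(1-\gamma_k)\overline X_{k-1}+\sqrt{2\gamma_k}\,U_k$, where $\overline X_0,U_1,U_2,\dots$ are independent standard Gaussian variables. Let $\nu=\mathcal N(0,1)$ and $h(x)=x^2$. There is $c>0$ such that, for all $n$, all deterministic steps $\gamma_k\le1/2$ and all deterministic weights $\eta_k\ge0$ with $H_n>0$,*
$$\mathbb E|\nu_n^\eta(h)-\nu(h)|^2\ge cn^{-2/3}.$$

*Proof.* The numbers $d_k=\mathbb E\overline X_k^2-1$ satisfy $d_0=0$ and $d_k=(1-\gamma_k)^2d_{k-1}+\gamma_k^2$. Since $1-\gamma\ge e^{-2\gamma}$ on $[0,\frac12]$ and the chain is Gaussian,
$$d_k\ge\sum_{l\le k}\gamma_l^2e^{-4(\Gamma_k-\Gamma_l)},\qquad\operatorname{Cov}(\overline X_k^2,\overline X_l^2)\ge2e^{-4|\Gamma_k-\Gamma_l|}.$$
Let $\pi_j$ be the total normalized weight of the $\overline X_k$ with $\Gamma_k\in[j,j+1)$. Let $N_j=\#\{1\le l\le n:|\Gamma_l-j|<1\}$, so that $\sum_jN_j\le2n$. The variance of $\nu_n^\eta(h)$ is at least $c\sum_j\pi_j^2$, which settles the case $\pi_0\ge1/2$.

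If $j\ge1$ and $\Gamma_k\in[j,j+1)$, the steps $l\le k$ with $\Gamma_l>j-1$ have total length at least $1$, and there are at most $N_j$ of them. Hence $d_k\ge e^{-8}/N_j$, and the bias is at least $e^{-8}\sum_{j\ge1}\pi_j/N_j$. If $\pi_0<1/2$, Hölder's inequality over the $j\ge1$ with $\pi_j>0$ gives
$$\tfrac18\le\Big(\sum\pi_j\Big)^3\le\Big(\sum\frac{\pi_j}{N_j}\Big)\Big(\sum\pi_j^2\Big)\Big(\sum N_j\Big)\le Cn\big(\mathbb E|\nu_n^\eta(h)-\nu(h)|^2\big)^{3/2}.\qquad∎$$

## 4 Application - The Euler scheme of a jump diffusion

**Notations.** We write $\langle x\rangle=\sqrt{1+|x|^2}$ and $V_\kappa(x)=e^{\kappa\langle x\rangle}$ on $\mathbb R^d$. The symbol $\partial^l$ stands for any partial derivative of order $l$ in $x$. Bounds on $\partial^l$ are meant for all such derivatives, entry by entry.

**Presentation of the main result.** Consider the generator $A=A^{\rm c}+\mathcal J$, where
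$$A^{\rm c}u=b\cdot\nabla u+\tfrac12\operatorname{Tr}[aD^2u],\qquad\mathcal Ju(x)=\int\big(u(x+z)-u(x)\big)\lambda(x,z)\,\pi(dz).$$
We make three assumptions.

- **(H1)** The matrix $a$ is bounded and uniformly elliptic. The function $\lambda$ is Borel, nonnegative and bounded. The probability $\pi$ has compact support.
- **(H2)** There is a nondecreasing sequence $(\Theta_l)_{l\ge0}$ in $[1,\infty)$ such that $|\partial^lb|$, $|\partial^la|$ and $|\partial^l\lambda|$ are at most $l!\,\Theta_l^l$ for all $l\ge1$.
- **(H3)** The effective drift $\bar b=b+\int z\lambda(\cdot,z)\pi(dz)$ satisfies $x\cdot\bar b(x)\le C-c(|x|+|\bar b(x)|^2)$ for some $c>0$.

Assumption (H2) only says that the derivatives of positive order are bounded. Gevrey regularity of order $s\ge1$ corresponds to $\Theta_l\asymp l^{s-1}$, and analyticity to $s=1$. Assumption (H3) allows drifts with several wells, such as $-x+3\sin x$, and bounded drifts, such as $-x/\langle x\rangle$.

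Let $\mathcal A_x$ be the generator obtained by freezing $b,a,\lambda$ at the point $x$, and let $Y^x$ be the corresponding Lévy process started at $0$. The Euler kernel $Q_\gamma(x,\cdot)$ is the law of $x+Y_\gamma^x$. It adds to $x+\gamma b(x)$ a Gaussian increment and a compound Poisson increment. For $\lambda=0$ it is the usual Euler scheme.

**Theorem 4.1.** *Assume (H1)–(H3) and $\mathbb Ee^{|\overline X_0|}<\infty$. The process has a unique invariant distribution $\nu$. There are $\bar\gamma$ and $C_0$, depending only on the coefficients, such that the following holds with*
$$L_R=C_0(R\,\Theta_{4R})^4.$$
*Let $h$ be smooth and satisfy $|\partial^lh|\le C\,l!\,\Theta_l^l\langle x\rangle^p$ for some $C,p$ and all $l\ge0$. Then $Af=h-\nu(h)$ has a smooth solution, and points A, B and C of Theorem 3.2 hold for the Euler scheme.*

*In particular the rate $\sqrt{\Gamma_n}$ is $n^{1/2-o(1)}$. If $\Theta_l\asymp l^{s-1}$, then for large $n$,*
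$$\sqrt{\Gamma_n}\ge\frac{c\sqrt n}{(\log n)^{2s+1}}.$$

**Remark 4.1.** The same trajectory serves for all these test functions. The example of Proposition 3.1 is covered with $s=1$, so signed weights improve its rate from $n^{1/3}$ to at least $\sqrt n/(\log n)^3$. We do not claim that the exponent $2s+1$ is optimal for the Euler scheme.

The rest of the section proves Theorem 4.1. Unless stated otherwise, constants depend only on the coefficients.

### 4.1 Recursive control

**Lemma 4.1.** *There are $\theta\in(0,1/8]$ and $\bar\gamma,\alpha,\beta>0$ such that, for $\kappa\in[\theta,8\theta]$ and $\gamma\le\bar\gamma$,*
$$\widetilde A_\gamma V_\kappa\le\beta-\alpha V_\kappa,\qquad AV_\kappa\le\beta-\alpha V_\kappa.$$

*Proof.* Write $x+Y_\gamma^x=x'+Z$, where $x'=x+\gamma\bar b(x)$. The variable $Z$ is centered, and $\mathbb E[|Z|^2e^{2|Z|}]\le C\gamma$ by (H1). For small $\gamma$, the linear growth of $\bar b$ and (H3) give
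$$\frac{\langle x\rangle}2\le\langle x'\rangle\le\langle x\rangle+\frac{2\gamma x\cdot\bar b+\gamma^2|\bar b|^2}{2\langle x\rangle}\le\langle x\rangle+\gamma\Big(\frac C{\langle x\rangle}-c\Big).$$
The Hessian of $V_\kappa$ at $y$ has norm at most $(\kappa^2+\kappa/\langle y\rangle)V_\kappa(y)$. On the segment from $x'$ to $x'+Z$, we have $1/\langle y\rangle\le(1+|Z|)/\langle x'\rangle$. For $\kappa\le1$, Taylor's formula at $x'$ therefore gives
$$Q_\gamma V_\kappa(x)\le V_\kappa(x')\Big(1+C\gamma\Big(\kappa^2+\frac\kappa{\langle x\rangle}\Big)\Big)\le V_\kappa(x)\exp\Big(\gamma\kappa\Big(C\kappa+\frac C{\langle x\rangle}-c\Big)\Big).$$
Choose $\theta$ with $8C\theta\le c/2$. The exponent is at most $-\gamma\theta c/4$ outside a fixed ball, and at most $C\gamma$ inside it. This proves the first inequality. Letting $\gamma\to0$ gives the second. ∎

### 4.2 The Poisson equation

Let $(P_t)$ be the semigroup of $X$.

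**Lemma 4.2.** *There is a unique invariant distribution $\nu$. Let $\kappa\in[\theta,2\theta]$, and let $g$ be smooth with $|g|\le V_\kappa$. Then $\mathcal Ug=-\int_0^\infty(P_tg-\nu(g))\,dt$ is smooth, and*
$$A\,\mathcal Ug=g-\nu(g),\qquad|\nu(g)|\le C,\qquad|\mathcal Ug|\le CV_\kappa.$$

*Proof.* Let $(P_t^{\rm c})$ be the semigroup of the elliptic diffusion with generator $A^{\rm c}$. It has a continuous positive density. Choose $\bar\lambda\ge\sup\lambda$ so large that $A^{\rm c}V_\kappa\le(\bar\lambda-1)V_\kappa$ for $\kappa\in[\theta,2\theta]$. Proposing jumps at rate $\bar\lambda$ and conditioning on the first proposal, we get
$$P_t=e^{-\bar\lambda t}P_t^{\rm c}+\int_0^te^{-\bar\lambda s}P_s^{\rm c}(\bar\lambda+\mathcal J)P_{t-s}\,ds. \tag{18}$$
In particular $P_1\ge e^{-\bar\lambda}P_1^{\rm c}$, so $P_1$ satisfies a minorization condition on every ball. Lemma 4.1 gives $P_1V_\kappa\le e^{-\alpha}V_\kappa+\beta/\alpha$.

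Under these two conditions, Harris' theorem [9] yields a unique invariant distribution, with $\nu(V_\kappa)\le\beta/\alpha$ and $|P_tg-\nu(g)|\le Ce^{-ct}V_\kappa$. Its constants depend only on those of the two conditions, so they are uniform in $\kappa$. This proves the bounds.

Let $u=\mathcal Ug$, $\bar g=g-\nu(g)$ and $\mathcal G=\int_0^\infty e^{-\bar\lambda t}P_t^{\rm c}\,dt$. Applying (18) to $\bar g$ and integrating in $t$ gives $u=\mathcal G((\bar\lambda+\mathcal J)u-\bar g)$. For a Borel function $\varphi=O(V_\kappa)$, the resolvent $\mathcal G\varphi$ lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$ and solves $(\bar\lambda-A^{\rm c})\mathcal G\varphi=\varphi$. Hence $A^{\rm c}u=\bar g-\mathcal Ju$. Since $\mathcal J$ preserves each space $W^{l,p}_{\rm loc}$, interior elliptic regularity [7, Theorem 9.19] shows by induction that $u$ is smooth. ∎

We need bounds on $N$ derivatives of $\mathcal Ug$ with constants that do not depend on $N\ge1$. Let $B\ge1/\theta$ be a constant, to be fixed in Lemma 4.3, and put
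$$\Lambda=BN\Theta_N,\qquad\rho(x)=\Lambda e^{\langle x\rangle/\Lambda},\qquad\omega_l=(B\rho)^lV_\theta=(B\Lambda)^lV_{\theta+l/\Lambda}.$$
Then $\rho\ge\max(\Lambda,\langle x\rangle)$, and $\theta+l/\Lambda\in[\theta,2\theta]$ for $l\le N$. For $l\le N+1$ we have $\omega_l(x+y)\le e^{|y|}\omega_l(x)$.

For $0\le k\le N$, define
$$[u]_k=\max_{l\le N-k}\ \sup_x\frac{|\partial^lu(x)|}{\omega_{k+l}(x)}.$$
This norm is nonincreasing in $k$.

We shall use the following form of Leibniz's rule. Let $\mathsf c$ be an entry of $b$, $a$ or $\lambda(\cdot,z)$, and let $l\le N$. If $|\partial^jv|\le F(B\rho)^j$ at some point for all $j<l$, then at this point
$$|\partial^l(\mathsf cv)-\mathsf c\,\partial^lv|\le F\sum_{i=1}^l\binom li i!\,\Theta_N^i(B\rho)^{l-i}\le2B^{-2}F(B\rho)^l. \tag{19}$$
Here we used $\binom li i!\le N^i$ and $N\Theta_N/(B\rho)\le B^{-2}$.

**Lemma 4.3.** *One can choose $B$ and $C$, independent of $N$ and $k$, such that every smooth $g$ with $[g]_k<\infty$ satisfies*
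$$[\mathcal Ug]_k\le C[g]_k,\qquad|\nu(g)|\le C(B\Lambda)^k[g]_k.$$

*Proof.* In this proof $C$ does not depend on $B$. Let $[g]_k=1$, $u=\mathcal Ug$ and $\bar g=g-\nu(g)$. Lemma 4.2 gives the bound on $\nu(g)$, together with $[\bar g]_k\le C$ and $|u|\le C\omega_k$.

Fix $x$ and let $r=1/\rho(x)$. When the ball of radius $r$ around $x$ is rescaled to the unit ball, $r^2A^{\rm c}$ becomes a uniformly elliptic operator. Its coefficients are bounded in each $\mathcal C^l$, uniformly in $x$, $N$ and $B$, because $r|b|\le C$ on the ball. The interior $W^{2,p}$ estimate [7, Theorem 9.11], applied with $p>d$ to a smooth function $v$ and its derivatives, gives
$$r^{l+1}|\partial^{l+1}v(x)|\le C_l\Big(\sup|v|+\sum_{i\le l}r^{i+2}\sup|\partial^iA^{\rm c}v|\Big), \tag{20}$$
where the suprema are over the ball.

Take $v=u$ and recall that $A^{\rm c}u=\bar g-\mathcal Ju$. By (19), bounds on the derivatives of $u$ up to order $l$ give bounds on those of $\mathcal Ju$ up to order $l$. An induction on $l$ in (20) then shows that $u^*:=[u]_k$ is finite.

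To bound $u^*$, let $l<N-k$. Differentiate $A^{\rm c}u=\bar g-\mathcal Ju$ exactly $l$ times. The commutator of $\partial^l$ and $A^{\rm c}$ involves derivatives of $u$ of order at most $l+1$, and it is controlled by (19). We obtain
$$|A^{\rm c}\partial^lu|\le C(1+u^*)\omega_{k+l}+CB^{-2}u^*\omega_{k+l+2}.$$
Now apply to $v=\partial^lu$ the gradient estimate, that is, (20) with $0$ in place of $l$:
$$|\partial^{l+1}u|\le C\Big(\rho u^*\omega_{k+l}+\rho^{-1}(1+u^*)\omega_{k+l}+\rho^{-1}B^{-2}u^*\omega_{k+l+2}\Big)\le\frac CB(1+u^*)\,\omega_{k+l+1}.$$
Thus $u^*\le\max(C,CB^{-1}(1+u^*))$. Choosing $B\ge2C$ gives $u^*\le\max(C,1)$. ∎

### 4.3 Infinitesimal approximation

Let $A_iu(x)=\frac1{i!}(\mathcal A_x^iu)(x)$, so that $A_0=I$ and $A_1=A$.

**Lemma 4.4.** *There is $C$, independent of $N$, such that for $i\ge1$, $k+2i\le N$, $\gamma\le\bar\gamma$ and smooth $u$,*
$$[A_iu]_{k+2i}\le\frac{C^i}{i!}[u]_k,\qquad\Big|Q_\gamma u-\sum_{j<i}\gamma^jA_ju\Big|\le\frac{(C\gamma)^i}{i!}[u]_k\,\omega_{k+2i}.$$

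*Proof.* The operator $\mathcal A_x$ is the integral, against a fixed finite measure, of terms $\mathsf c(x)\mathcal D$. Here $\mathcal D$ is a second derivative, a first derivative, or a difference $u\mapsto u(\cdot+z)-u$. We give these operators the orders $o=2,1,0$ respectively. In all three cases $1+|\mathsf c|\le C(B\rho)^{2-o}$.

Consequently $\mathcal A_x^iu$ is an integral, of total mass at most $C^i$, of terms
$$\mathsf c_1(x)\cdots\mathsf c_i(x)\,\mathcal D_1\cdots\mathcal D_iu.$$
Let $o\le2i$ be the total order of such a term. Since the jumps are bounded,
$$|\partial^l\mathcal D_1\cdots\mathcal D_iu|\le C^i[u]_k\,\omega_{k+o+l}\qquad\text{for }l\le N-k-2i.$$
We multiply by the $i$ coefficients one after the other, using (19). This costs a factor $C^i(B\rho)^{2i-o}$ and proves the first bound.

Dynkin's formula for $Y^x$, iterated $i$ times, gives
$$Q_\gamma u(x)-\sum_{j<i}\gamma^jA_ju(x)=\int_0^\gamma\frac{(\gamma-t)^{i-1}}{(i-1)!}\,\mathbb E\big[(\mathcal A_x^iu)(x+Y_t^x)\big]\,dt.$$
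Each term contributes at most $C^i[u]_k(B\rho(x))^{2i-o}Q_t\omega_{k+o}(x)$ to the expectation. By Lemma 4.1, $Q_t\omega_{k+o}\le(1+\beta)\omega_{k+o}$, and the second bound follows. ∎

### 4.4 Proof of Theorem 4.1

**Step 1. Recursive control.** By Lemma 4.1, $\mathcal{RC}$ holds with $w=V_{2\theta}$ and $V=V_{8\theta}=w^4$. Note that $\omega_l\le(B\Lambda)^lw$ for $l\le N$.

**Step 2. The correctors.** Put $g_0=h$ and define recursively
$$f_j=\mathcal Ug_j,\qquad m_j=\nu(g_j),\qquad g_j=-\sum_{i=1}^jA_{i+1}f_{j-i}\quad(j\ge1).$$
These definitions do not involve $N$, and the estimates below justify them by induction. They give
$$Af_0=h-m_0,\qquad\sum_{i=0}^jA_{i+1}f_{j-i}=-m_j\quad(j\ge1). \tag{21}$$

Fix $R$ and take $N=4R$. For $l\le N$ we have $l!\,\Theta_l^l\le(B\rho)^l$. Hence $[h]_0\le C_h$, where $C_h$ depends on $h$ but not on $R$. Since $4(j-i)+2(i+1)\le4j$ for $i\ge1$, Lemmas 4.3 and 4.4 give, for $1\le j<R$,
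$$[g_j]_{4j}\le\sum_{i=1}^j\frac{C^{i+1}}{(i+1)!}[f_{j-i}]_{4(j-i)}\le C\max_{l<j}[g_l]_{4l}.$$
It follows that, for $j<R$,
$$[f_j]_{4j}\le C_hC^{j+1},\qquad\|f_j\|+|m_j|\le C_hC^{j+1}(B\Lambda)^{4j}. \tag{22}$$

**Step 3. The remainder.** For $j<R$, expand $Q_\gamma f_j$ by Lemma 4.4 with $k=4j$ and $i=R-j+1$. This is allowed because $k+2i=2R+2j+2\le4R$. By (21), the polynomial terms in $\widetilde A_\gamma\sum_{j<R}\gamma^jf_j$ add up to $h-\sum_{j<R}m_j\gamma^j$. By (22), the remainders add up to at most
$$\sum_{j<R}\gamma^{j-1}(C\gamma)^{R-j+1}C_hC^{j+1}\omega_{4R}\le C_hRC^{R+2}\gamma^R(B\Lambda)^{4R}w.$$
Now $B\Lambda=4B^2R\,\Theta_{4R}$. Together with (22), this proves $\mathcal E(h,L)$ with $L_R=C_0(R\Theta_{4R})^4$, for a constant $C_0\ge1/\bar\gamma$ that does not depend on $h$.

**Step 4. Conclusion.** Let $\chi$ be smooth with compact support. With $N=4$ we have $[\chi]_0<\infty$. By Lemmas 4.3 and 4.4, the function $u=\mathcal U\chi$ has finite norm and satisfies $\|\widetilde A_\gamma u-\chi+\nu(\chi)\|\le C_\chi\gamma$. Corollary 2.1 gives $\mathcal{LN}$ for every step sequence satisfying (2).

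All the assumptions of Theorem 3.2 therefore hold, and every $L_R$ is finite. If $\Theta_l\asymp l^{s-1}$, then $L_R\asymp R^{4s}$ and $\mathfrak r_n\asymp\sqrt n/(\log n)^{2s+1}$. ∎

## References

[1] R. N. Bhattacharya. On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* 60 (1982), 185–201.

[2] C. Chen, N. Ding and L. Carin. On the convergence of stochastic gradient MCMC algorithms with high-order integrators. *Advances in Neural Information Processing Systems* 28 (2015).

[3] A. Debussche and E. Faou. Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.* 50 (2012).

[4] M. Egéa and F. Panloup. Multilevel-Langevin pathwise average for Gibbs approximation. arXiv:2109.07753.

[5] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[6] W. Fang and M. B. Giles. Multilevel Monte Carlo method for ergodic SDEs without contractivity. *J. Math. Anal. Appl.* 476 (2019).

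[7] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order.* Springer, 2001.

[8] M. B. Giles, M. B. Majka, L. Szpruch, S. Vollmer and K. Zygalakis. Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. arXiv:1605.01384.

[9] M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*, Birkhäuser, 2011.

[10] P. G. Hoel and A. Levine. Optimal spacing and weighting in polynomial prediction. *Ann. Math. Statist.* 35 (1964).

[11] H. Lam, H. Li and X. Zhang. Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations. arXiv:2007.04443.

[12] D. Lamberton and G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli* 8 (2002), 367–405.

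[13] V. Lemaire, G. Pagès and F. Panloup. Invariant distribution of duplicated diffusions and application to Richardson–Romberg extrapolation. arXiv:1302.1651.

[14] G. H. Low, V. Kliuchnikov and N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. Preprint, 2019.

[15] J. C. Mattingly, A. M. Stuart and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48 (2010).

[16] P. Mohammadipour and X. Li. Reducing circuit depth in Lindblad simulation via step-size extrapolation. arXiv:2507.22341.

[17] G. Pagès and F. Panloup. Weighted multilevel Langevin simulation of invariant measures. *Ann. Appl. Probab.* 28 (2018). arXiv:1607.00781.

[18] G. Pagès and C. Rey. Recursive computation of invariant distributions of Feller processes. *Stochastic Process. Appl.* 130 (2020), 328–365.

[19] G. Pagès and C. Rey. Discretization of the ergodic functional central limit theorem. arXiv preprint, first version January 2018.

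[20] F. Panloup. Computation of the invariant measure for a Lévy driven SDE: rate of convergence. *Stochastic Process. Appl.* 118 (2008).

[21] G. Rendon, J. Watkins and N. Wiebe. Improved accuracy for Trotter simulations using Chebyshev interpolation. arXiv:2212.14144.

[22] D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8 (1990).
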